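# Likelihood Maximization from Projections in Logarithmically Many Passes: A Subset Method with Feedback

Claude

*Autonomous unpublished manuscript*

***Abstract*—We give a randomized method for minimizing $KL(y,Px)$ or $KL(Px,y)$, the objectives of EMML and SMART, for a nonnegative $I$ by $J$ matrix $P$. A convex penalty on a compact convex set of nonnegative images is allowed. Each repetition reads the data once, keeps $J$ equations up to logarithmic factors, and solves a problem on that subset with the current projections as pseudodata. Down to a prescribed tolerance, each repetition multiplies a bound on the expected error by $24/25$, whatever the conditioning of $P$ and whether or not $y=Px$ is consistent. Thus $O(\log(J/\epsilon))$ passes maximize the Poisson likelihood to within $\epsilon$ per count, in expectation. For the unpenalized problems, a variant needs $\mathrm{nnz}(P)+J^{2.38}$ arithmetic operations, up to logarithmic factors that include the dependence on $\epsilon$. The storage is essentially quadratic in $J$, so the gain is for $I$ much larger than $J$.**

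## I. Introduction

An emission tomograph records a vector $y>0$ of $I$ measurements, from which an image $x\ge0$ with $J$ pixels is to be recovered. The model is $y=Px$, where $P$ is nonnegative, has no zero row, and has unit column sums. Noise usually makes this system inconsistent. One then minimizes either $KL(y,Px)$, which maximizes the Poisson likelihood, or $KL(Px,y)$. Here $KL(a,b)=\sum a_n\log(a_n/b_n)+b_n-a_n$. The standard tools are the expectation maximization method EMML [1] and the simultaneous multiplicative method SMART [2], [3]. Each of their iterations makes one pass through the rows of $P$, and $k$ passes guarantee an error of order $1/k$.

Ordered subsets [4] were introduced to reduce the number of passes. Byrne [5] gave block-iterative versions of both algorithms that converge for any subsets when the data are consistent. For inconsistent data they are observed to circulate among several images, and he asked how a single approximate solution should be obtained. His proposal was feedback: the projections of the computed images become pseudodata, and the algorithm is run again (see also [6]). He reported that two or three repetitions were often enough, and left open which criterion is being optimized.

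Behind these proposals lies a general question. How few passes suffice to reach the true minimum, if the work between passes is confined to a subset of the equations? We show that logarithmically many suffice, for every $P$ and $y$. Our method also feeds projections back as pseudodata, but it chooses the subset itself, and its criterion is the original objective.

- Subsets of $J$ rows, up to logarithmic factors, give a linear rate per pass that is independent of the system (Theorem 1).
- Subsets of about $J^2(J/\epsilon)^{4/k}$ rows maximize the likelihood to accuracy $\epsilon$ in any prescribed number $k$ of passes (Theorem 2).
- With no penalty or a linear one, high accuracy is reached in time nearly linear in $\mathrm{nnz}(P)$, the number of nonzero entries, once that number exceeds $J^{2.38}$ (Theorem 3).

The earlier bounds known to us on the number of passes all grow polynomially with $I$, $J$, $1/\epsilon$, or a condition number. Diminishing relaxation makes subset methods converge [7]. Variance reduction [8] and momentum [9] have been analyzed for these objectives, with fast rates that depend on additional gain factors. For general entropy-smooth functions in high dimension, gradient methods cannot beat the order $1/k$ [10]. The stochastic method of [11] takes about $J^2/\epsilon^2$ operations.

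Among high-accuracy methods, cutting planes [12] need $O(J\log(J/\epsilon))$ passes. The global bound for the sketched Newton method [13] is proportional to the initial error after rescaling to self-concordance, a rescaling of at least $I$ here. Interior point methods take about $(I+J)^{2.38}$ operations [14], or $IJ+J^6\sqrt I$ for tall matrices [15]. A single weighted subset that approximates the whole Poisson loss is studied in [16], and exists only under further conditions.

The closest work is that of Jambulapati, Lee, Liu, and Sidford [17]. They reduce $\ell_p$ regression, $1<p\le2$, to a few problems with about $J$ rows. Their reduction needs the Taylor remainder of the loss to grow faster than linearly, so that a shorter step absorbs the sampling error. The Poisson remainder grows only linearly, and the sampling error can then be far larger than the error in the objective. We therefore track a second quantity, the Bregman distance to the solution, and show that sampling biases it mainly in the favorable direction (Lemma 5). This is the main new step.

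Several ingredients are borrowed. Correcting a subset problem by the full gradient goes back to [18], [19], and the contracted step to [20]. Section III adapts the multiscale sampling of [17], using the online leverage scores of [21] and the perceptron covering argument of [22]. Leave-one-out comparisons are standard in learning theory [23].

We make no claim about the limit cycles of the original algorithms in [5]. Our subsets are smaller than the data only when $I$ is much larger than $J$, and the constants have not been tuned for practice.

## II. The Feedback Algorithm

The following assumptions hold throughout. Let $\Delta=\{x\ge0:\sum_jx_j\le1\}$. Let $\mathcal C\subseteq\Delta$ be compact and convex and contain a starting vector $x^0>0$, let $R$ be continuous and convex on $\mathcal C$, and let $\sum_iy_i\le1$. Any bounded set of nonnegative images can be put in this form by a change of units. We minimize $F=f+R$ over $\mathcal C$, where $f(x)=KL(y,Px)$ in the *EMML case* and $f(x)=KL(Px,y)$ in the *SMART case*. Fix a minimizer $\hat x$.

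Given a current image $\bar x>0$ in $\mathcal C$, the pseudodata are $w=P\bar x$. Let $a_i$ be the $i$th row of $P$ divided by $w_i$, and put
$$s_i(x)=\langle a_i,x-\bar x\rangle=\frac{(Px)_i}{w_i}-1 .$$
The gradient $g=\nabla f(\bar x)$, the weights $c_i$, and the function $\psi$ are as follows.

| | $g_j$ | $c_i$ | $\psi(s)$ |
|---|---|---|---|
| EMML | $1-\sum_iP_{i,j}y_i/w_i$ | $y_i$ | $s-\log(1+s)$ |
| SMART | $\sum_iP_{i,j}\log(w_i/y_i)$ | $w_i$ | $(1+s)\log(1+s)-s$ |

In both cases $\sum_ic_i\le1$, and the Bregman distance of $f$ is
$$D(x,\bar x)=f(x)-f(\bar x)-\langle g,x-\bar x\rangle=\sum_ic_i\psi(s_i(x)).\tag{1}$$

One repetition has parameters $0<\eta<1$, $0<\lambda\le1$, and $\rho\ge1$, and consists of three steps.

1. Read the rows once, in any order, and accumulate $g$. Put row $i$ in the subset $S$ independently with probability $p_i>0$. These probabilities are defined in Section III, with oversampling factor $\rho$.
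2. Choose, by any fixed rule, a minimizer $z\in\mathcal C$ of
$$\Phi(z)=R(z)+\langle g,z\rangle+\frac{\lambda}{\eta^2}\sum_{i\in S}\frac{c_i}{p_i}\,\psi(\eta s_i(z)).\tag{2}$$
3. Take $x^+=(1-\eta)\bar x+\eta z$ as the next image.

Note that $\eta s_i(z)=s_i(x^+)$. The quantity $c_i\psi(s_i(x^+))$ equals $(y_i/w_i)KL(w_i,(Px^+)_i)$ in the EMML case and $KL((Px^+)_i,w_i)$ in the SMART case. So (2) is a weighted problem of the original kind on $S$, with the pseudodata in place of $y$ and with a linear correction. Step 2 does not read the data again.

For $k$ repetitions and a tolerance $0<\epsilon<1$, put
$$K=\frac{(1-\eta)^{-k}}{\min_jx^0_j},\qquad L=\min\{n\ge1:10^6JnK^22^{-n}\le\epsilon\}.\tag{3}$$
Then $J\le K\le2^L$ and $L=O(\log(2K/\epsilon))$. All entries of the iterates $x^0,\dots,x^k$ are at least $1/K$. We measure the error by
$$V_\lambda(x)=F(x)-F(\hat x)+\lambda D(\hat x,x)\ \ge\ F(x)-F(\hat x).$$

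**Theorem 1:** Take $\eta=1/25$, $\lambda=1/5$, and $\rho=10^8L\log(2I+1)$. In both cases,
$$\mathbb E\,V_{1/5}(x^k)\le\Big(\frac{24}{25}\Big)^kV_{1/5}(x^0)+\epsilon .$$
Each repetition makes one pass through the data. It stores $O(L)$ matrices of size $J$ by $J$ and a subset of expected size $O(JL^3\log(2I))$.

**Theorem 2:** Let $0<\gamma\le1/6$. Take $\eta=1-\gamma$, $\lambda=1$, and $\rho=A\gamma^{-4}J(L+\log I)$, with $A$ a large absolute constant. In both cases, with probability at least $1-\epsilon$,
$$V_1(x^k)\le(3\gamma)^kV_1(x^0)+\epsilon .$$
Each repetition makes one pass, and the subsets have expected size $O(\gamma^{-4}J^2L^2(L+\log I))$.

Consider the unpenalized problems, with $\sum_iy_i=1$ and $x^0_j=1/J$. Optimality with respect to scaling gives $\sum_j\hat x_j=1$ in the EMML case. In the SMART case it gives $\sum_i(P\hat x)_i\log((P\hat x)_i/y_i)=0$, and hence $\sum_j\hat x_j\le1$. So $\mathcal C=\Delta$ imposes no restriction. Since $P\hat x\le JPx^0$, in the EMML case
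$$V_1(x^0)=\langle\nabla f(x^0),x^0-\hat x\rangle\le J.$$
In the SMART case $f(x^0)\le\log(1/y_{\min})$ and $D(\hat x,x^0)\le1+\log J$.

Theorem 1 therefore maximizes the likelihood, to expected accuracy $\epsilon$, in $O(\log(2J/\epsilon))$ passes. For the SMART objective one adds $O(\log\log(3/y_{\min}))$ passes. Theorem 2, with $\gamma=\frac16(\epsilon/J)^{1/k}$, gives the $k$-pass statement of Section I.

**Theorem 3:** Let $\mathcal C$ be $\Delta$ or the probability simplex, and let $R(x)=\langle r,x\rangle$. Let $B\ge2$ bound $I$, $J$, $1/\epsilon$, $\|r\|_\infty$, and, in the SMART case, $\log(1/y_{\min})$. A randomized algorithm finds $x\in\mathcal C$ with $F(x)\le F(\hat x)+\epsilon$, with probability at least $2/3$, in
$$\big(\mathrm{nnz}(P)+J^{2.38}\big)(\log B)^{O(1)}$$
real arithmetic operations, counting logarithms and square roots as single operations.

Two other classical problems are included. First, in the EMML case the proofs do not use the column sums. They apply unchanged to $f(x)=-\sum_iy_i\log(Px)_i$, which has the same $D$ and has $g=-\sum_iy_ia_i$. On the probability simplex this is the problem of mixture proportions, and of the log-optimal portfolio. Second, take the SMART case on that simplex, with $y_i=1/I$ and $r_j$ the entropy of column $j$. Then $\log I-F(x)$ is the mutual information, so the theorems compute the capacity of a channel with $J$ inputs and $I$ outputs.

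## III. The Choice of the Subset

Fix $\bar x\in\mathcal C$ with entries at least $1/K$. The entries of $a_i$ lie in $[0,K]$, and $-1\le s_i(x)\le K-1$ on $\Delta$. In both cases $\psi'$ is increasing and concave, with
$$\frac{s}{1+s}\le\psi'(s)\le s\qquad(s>-1).\tag{4}$$
Put $h(t)=|t|\psi'(|t|)$ and $m(t)=h(t)/t^2$. For $t>0$, the function $m$ is nonincreasing and at most one, while $h(t)/t$ is increasing. Hence
$$u\,h(t)\le h(ut)\le u^2h(t)\qquad(u\ge1).\tag{5}$$
Also $\sqrt h$ is subadditive, so $h(t-t')\le2h(t)+2h(t')$.

Let $\omega_i=1/p_i$ for $i\in S$ and $\omega_i=0$ otherwise, and put
$$H(x)=\sum_ic_ih(s_i(x)),\qquad\tilde H(x)=\sum_i\omega_ic_ih(s_i(x)).$$
We want $\tilde H$ never to be much smaller than $H$.

Define levels $\theta_l=K^22^{-l}$ for $0\le l\le L$. Note that $H\le\theta_0$ on $\Delta$. Starting from $T_{0,i}=K$, define
$$M_l=\theta_L\,\mathrm{Id}+\sum_ic_im(T_{l,i})\,a_ia_i^T,$$
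$$T_{l+1,i}=\operatorname{median}\Big\{\tfrac14T_{l,i},\ \sqrt{\theta_{l+1}d_{l,i}},\ T_{l,i}\Big\}.$$
Here the $d_{l,i}$ are any numbers, independent of the sampling, such that
$$d_{l,i}\ge a_i^TM_l^{-1}a_i,\qquad\sum_ic_im(T_{l,i})\,d_{l,i}\le2JL.\tag{6}$$
Finally, put
$$p_i=\min\Big\{1,\ \rho\max_{0\le l\le L}\frac{c_ih(T_{l,i})}{\theta_l}\Big\}.\tag{7}$$

**Lemma 1:** Numbers satisfying (6), and the resulting $p_i$, can be computed as the rows arrive, in one pass. Whenever (6) holds,
$$\sum_ic_ih(T_{l,i})\le16JL\,\theta_l,\qquad\sum_ip_i\le16\rho JL(L+1),\qquad\frac{c_i}{p_i}\le2K^2.\tag{8}$$

*Proof:* Let $M_l^{(i)}$ be $M_l$ with the sum restricted to the first $i$ rows, and take $d_{l,i}=a_i^T(M_l^{(i)})^{-1}a_i$. When row $i$ arrives, we can compute $M_0^{(i)},d_{0,i},T_{1,i},M_1^{(i)},\dots$ in turn. The first part of (6) holds because $M_l^{(i)}\preceq M_l$. For the second,
$$c_im(T_{l,i})d_{l,i}=1-\frac{\det M_l^{(i-1)}}{\det M_l^{(i)}}\le\log\frac{\det M_l^{(i)}}{\det M_l^{(i-1)}} .$$
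The eigenvalues of $M_l/\theta_L$ are at most $1+J2^L\le1+4^L$. The sum over $i$ is therefore at most $J\log(1+4^L)\le2JL$.

We prove the first bound in (8) by induction. It is clear for $l=0$. If $T_{l+1,i}=T_{l,i}/4$, then $h(T_{l+1,i})\le h(T_{l,i})/4$. Otherwise $T_{l+1,i}^2\le\theta_{l+1}d_{l,i}$, and $m(T_{l+1,i})\le4m(T_{l,i})$ by (5). Hence
$$\sum_ic_ih(T_{l+1,i})\le4JL\,\theta_l+8JL\,\theta_{l+1}=16JL\,\theta_{l+1}.$$
The second bound follows from (7). The third follows from the term $l=0$ of (7), since $h(K)\ge1/2$. ∎

**Lemma 2:** Let $0\le r\le L$ and $X_r=\{x\in\Delta:H(x)\le\theta_r\}$. There are successively finer partitions $\Pi_0,\dots,\Pi_L$ of $X_r$, independent of the sampling, with these properties.

a) If $x,x'$ lie in the same cell of $\Pi_l$, then $|s_i(x)-s_i(x')|\le T_{l,i}$ for all $i$.

b) $\log|\Pi_l|\le64(\theta_r/\theta_l)\log(2I+1)$.

c) $\Pi_l$ has only one cell if $l=0$ or $\theta_l>32\theta_r$.

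*Proof:* Take $\Pi_0=\{X_r\}$. To refine a cell of $\Pi_l$, fix a member $x'$ of it. For $x$ in the cell, put $\xi=M_l^{1/2}(x-x')$. Property a) and the monotonicity of $m$ give
$$\|\xi\|^2\le2\theta_L+\sum_ic_ih\big(s_i(x)-s_i(x')\big)\le2\theta_L+2H(x)+2H(x')\le8\theta_r .$$

Let $u_i$ be the unit vector along $M_l^{-1/2}a_i$, and let $\alpha=\sqrt{\theta_{l+1}}/2$. While some $i$ has $|\langle u_i,\xi\rangle|>\alpha$, take the least such $i$ and subtract $\alpha\operatorname{sign}(\langle u_i,\xi\rangle)u_i$ from $\xi$. Each step lowers $\|\xi\|^2$ by more than $\alpha^2$. So there are at most $n=\lfloor32\theta_r/\theta_{l+1}\rfloor$ steps. Split the cell according to the sequence of signed indices used. This gives at most $(2I+1)^n$ parts, and b) and c) follow.

For two points in the same part, the subtracted vectors agree. Their values of $s_i$ therefore differ by at most
$$2\alpha\|M_l^{-1/2}a_i\|\le\sqrt{\theta_{l+1}d_{l,i}}.$$
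They also differ by at most $T_{l,i}$. The smaller of these two bounds is at most $T_{l+1,i}$, which proves a). ∎

**Lemma 3:** Let $\rho=10^8L\log(2I+1)$. If $x\in\Delta$ depends in any way on $S$, then
$$\mathbb E\,H(x)\le2\,\mathbb E\,\tilde H(x)+10^4JL\,\theta_L .$$

*Proof:* Fix $r$. Choose a representative of each cell in Lemma 2, taking $\bar x$ whenever the cell contains it. For $x\in X_r$, let $\sigma_{l,i}$ be the value of $s_i$ at the representative of its cell in $\Pi_l$. Let $E_l$ be the set of rows $i$ for which $l$ is the first level with $|\sigma_{l,i}|>20T_{l,i}$.

The sets $E_l$ are disjoint, and $E_l$ depends only on the cell of $x$ in $\Pi_l$. It is empty when $\Pi_l$ has one cell. For $i\in E_l$, Lemma 2a) gives
$$\tfrac{19}{20}|\sigma_{l,i}|\le|s_i(x)|\le\tfrac{21}{20}|\sigma_{l,i}|,\qquad|\sigma_{l,i}|\le21T_{l-1,i}\le84T_{l,i}.\tag{9}$$
A row in no $E_l$ has $|s_i(x)|\le21T_{L,i}$. By (8), such rows contribute at most $7056JL\theta_L$ to $H(x)$.

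Fix $l$ and a cell, and put $b_i=c_ih(\sigma_{l,i})$ for $i\in E_l$. By (7) and (9), $b_i/p_i\le b:=84^2\theta_l/\rho$ whenever $p_i<1$. Take $t=1/(5b)$. Since $e^{-v}\le1-v+v^2/2$ for $v\ge0$, we have
$$\mathbb E\,e^{-t\omega_ib_i}\le e^{-9tb_i/10},$$
and this also holds when $p_i=1$. By Markov's inequality, with probability at least $1-e^{-u}$,
$$\sum_{E_l}b_i\le\frac{10}9\sum_{E_l}\omega_ib_i+\frac{50}9\,bu.\tag{10}$$

Take $u=u_l=\log|\Pi_l|+3L$. Then (10) holds for all $r$, all $l\ge1$, and all cells, except with probability at most $L(L+1)e^{-3L}\le2^{-L}$. Only levels with $\theta_l\le32\theta_r$ contribute. Over these levels, Lemma 2b) gives $\sum\theta_lu_l\le256L\theta_r\log(2I+1)$.

Sum (10) over these levels and use (5) and (9). Since $\frac{10}9(\frac{21}{19})^2<\frac32$, the choice of $\rho$ gives
$$H(x)\le\tfrac32\tilde H(x)+\tfrac18\theta_r+7056JL\,\theta_L\qquad(x\in X_r).$$
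Given $x\in\Delta$, take the largest $r$ with $x\in X_r$. Either $H(x)\le\theta_L$ or $\theta_r<2H(x)$. In both cases
$$H(x)\le2\tilde H(x)+9408JL\,\theta_L.$$
The exceptional event contributes at most $2^{-L}\theta_0=\theta_L$ to the expectation. ∎

## IV. Convergence in the Inconsistent Case

Consider one repetition. Write $s_i=s_i(x^+)$ and $\hat s_i=s_i(\hat x)$. Then $s_i\ge-\eta$ and $\hat s_i\ge-1$. Put
$$Q=\sum_ic_is_i\psi'(s_i),\qquad\tilde Q=\sum_i\omega_ic_is_i\psi'(s_i).$$
By (4), for $s\ge-\eta$,
$$\psi'(|s|)\le|\psi'(s)|\le\frac{1+\eta}{1-\eta}\,\psi'(|s|).\tag{11}$$
Hence $H(x^+)\le Q\le\frac{1+\eta}{1-\eta}H(x^+)$ and $\tilde H(x^+)\le\tilde Q$.

**Lemma 4:** For every subset $S$,
$$V_\lambda(x^+)-V_\lambda(\bar x)\le-\eta V_1(\bar x)+Q-\frac\lambda\eta\tilde Q+\lambda\sum_i(\omega_i-1)c_i\psi'(s_i)\hat s_i .\tag{12}$$

*Proof:* The optimality of $z$ in (2), tested in the direction of $\hat x$, gives
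$$\eta\big[R(z)-R(\hat x)+\langle g,z-\hat x\rangle\big]\le\lambda\sum_i\omega_ic_i\psi'(s_i)\hat s_i-\frac\lambda\eta\tilde Q .$$
By (1) and the convexity of $R$,
$$F(x^+)-F(\bar x)\le\eta\big[R(z)-R(\bar x)+\langle g,z-\bar x\rangle\big]+\sum_ic_i\psi(s_i).$$
Also by (1),
$$R(\hat x)-R(\bar x)+\langle g,\hat x-\bar x\rangle=-V_1(\bar x).$$
Combining these three relations,
$$F(x^+)-F(\bar x)\le-\eta V_1(\bar x)+\sum_ic_i\psi(s_i)-\frac\lambda\eta\tilde Q+\lambda\sum_i\omega_ic_i\psi'(s_i)\hat s_i .$$

The functions $f$ and $\sum_ic_i\psi(s_i(\cdot))$ differ by an affine function, so they have the same Bregman distance. Therefore
$$D(\hat x,x^+)-D(\hat x,\bar x)=Q-\sum_ic_i\psi(s_i)-\sum_ic_i\psi'(s_i)\hat s_i .$$
Add $\lambda$ times this identity to the previous inequality, and use $\psi(s)\le s\psi'(s)$. ∎

The difficulty is the last term of (12). Its factor $\hat s_i$ may be very large, and $s_i$ depends on the sample. But the dependence of $s_i$ on $\omega_i$ has a definite sign, because selecting a row pulls its projection toward its pseudodatum. Write $u_+=\max(u,0)$.

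**Lemma 5:** For every $i$ and every fixed real $t$,
$$\mathbb E\big[(\omega_i-1)\,t\,\psi'(s_i)\big]\le\mathbb E\big[(-t\,\psi'(s_i))_+\big].$$

*Proof:* Condition on the selection of all other rows. Let $z^{\rm in}$ and $z^{\rm out}$ be the chosen minimizers with and without row $i$. Let $s^{\rm in}$ and $s^{\rm out}$ be the corresponding values of $s_i$.

We claim that $s^{\rm in}$ lies in the closed interval with endpoints $0$ and $s^{\rm out}$. Suppose not, and move $z^{\rm in}$ slightly toward $z^{\rm out}$. The objective without row $i$ does not increase, since it is convex and is minimized at $z^{\rm out}$. The value of $s_i$ moves toward $0$, so the term of row $i$ strictly decreases. This contradicts the choice of $z^{\rm in}$.

Since $\psi'$ is increasing and vanishes at $0$, it follows that $(t\psi'(s^{\rm in}))_+\le(t\psi'(s^{\rm out}))_+$. Thus, conditionally,
$$\mathbb E\big[\omega_i\,t\psi'(s_i)\big]=t\psi'(s^{\rm in})\le\big(t\psi'(s^{\rm in})\big)_+\le\mathbb E\big[(t\psi'(s_i))_+\big].$$
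Subtract $\mathbb E[t\psi'(s_i)]$ from both sides. ∎

So only rows that move in the wrong direction can do harm. If $\hat s_i$ is large, the wrong direction is downward, and Step 3 limits that movement to $\eta$.

*Proof of Theorem 1:* We first show that, for $s\ge-\eta$ and $t\ge-1$,
$$(-t\psi'(s))_+\le4\eta\,\psi(t)+\frac{s\psi'(s)}{4\eta(1-\eta)} .\tag{13}$$
We may assume that $s$ and $t$ have opposite signs. Put $b=|\psi'(s)|/(4\eta)$. By (4), $\psi'(s)^2\le s\psi'(s)/(1-\eta)$. So it suffices to prove $b|t|\le\psi(t)+b^2$.

If $t<0$, this follows from $\psi(t)\ge t^2/2$. If $t>0$, then $s<0$ and $b\le1/(4(1-\eta))\le1/2$. Since $\psi(t)\ge t-\log(1+t)$, maximizing over $t$ gives
$$bt-\psi(t)\le-b-\log(1-b)\le b^2.$$
This proves (13).

Now take expectations in (12), and apply Lemma 5 and (13) with $t=\hat s_i$. With $\eta=1/25$ and $\lambda=1/5$, we obtain
$$\mathbb E\,V_{1/5}(x^+)-V_{1/5}(\bar x)\le-\eta V_1(\bar x)+\tfrac45\eta D(\hat x,\bar x)+\tfrac{221}{96}\,\mathbb E\,Q-5\,\mathbb E\,\tilde Q .$$
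The first two terms on the right sum to $-\eta V_{1/5}(\bar x)$. Since $\frac{221}{96}\cdot\frac{13}{12}<\frac52$, (11) and Lemma 3 bound the last two terms by
$$\tfrac52\,\mathbb E\,H(x^+)-5\,\mathbb E\,\tilde H(x^+)\le25000JL\,\theta_L.$$
By (3), this is at most $\epsilon/25$. Therefore
$$\mathbb E\,V_{1/5}(x^+)\le\frac{24}{25}V_{1/5}(\bar x)+\frac\epsilon{25}.\tag{14}$$
Iterating (14) gives the error bound. The remaining statements follow from Lemma 1. ∎

## V. A Prescribed Number of Repetitions

With larger subsets, the sampling error in (12) can be bounded uniformly, and long steps become possible.

*Proof of Theorem 2:* We first note that, for $x\in\Delta$ and $p_i<1$,
$$\frac{c_ih(s_i(x))}{p_i}\le\frac{128\,(H(x)+\theta_L)}{\rho}.\tag{15}$$
Indeed, take the largest $r$ with $x\in X_r$, and let $l=\max(r-6,0)$. By Lemma 2c), $x$ and $\bar x$ lie in the same cell of $\Pi_l$. So $|s_i(x)|\le T_{l,i}$. Now use (7) and $\theta_l\le64\theta_r\le128(H(x)+\theta_L)$.

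On the set $X=\gamma\bar x+\eta\,\mathcal C$, define
$$b_i(x)=c_i\psi'(s_i(x))\Big(\frac{s_i(x)}\eta-\hat s_i\Big),\qquad N(x)=\sum_i(1-\omega_i)b_i(x),$$
$$W(x)=H(x)+H(\hat x)+2\theta_L .$$
Since $1/\eta-1\ge\gamma$, Lemma 4 with $\lambda=1$ gives
$$V_1(x^+)\le\gamma V_1(\bar x)-\gamma Q+N(x^+).\tag{16}$$

By (11) and the inequality $|t|\psi'(|s|)\le h(s)+h(t)$,
$$|b_i(x)|\le\frac6\gamma\,c_i\big(h(s_i(x))+h(\hat s_i)\big).$$
Hence $\sum_i|b_i(x)|\le6W(x)/\gamma$. By (15), $|b_i(x)|/p_i\le768W(x)/(\gamma\rho)$ whenever $p_i<1$. Rows with $p_i=1$ do not contribute to $N$. For fixed $x$, Bernstein's inequality now gives
$$\Pr\{N(x)>\gamma W(x)/2\}\le e^{-c\gamma^4\rho},$$
with an absolute constant $c>0$.

We have $\omega_ic_i\le2K^2$ by (8), and $\psi''\le\gamma^{-2}\le K^2$ on $[-\eta,\infty)$. So for every sample, $N$ and $W$ have Lipschitz constants at most $IK^{O(1)}$ on $X$. There is thus a net in $X$, with $\exp(O(J(L+\log I)))$ points, that approximates both functions to within $\gamma\theta_L/2$. For $A$ large enough, a union bound over this net shows that $N\le\gamma W$ throughout $X$, except with probability at most $2^{-L}$.

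Next, $h(t)\le2\psi(t)$ for $t\ge-1$. For $t\ge0$ this follows from the concavity of $\psi'$, and for $t<0$ from (4). Thus $H(\hat x)\le2V_1(\bar x)$. Since also $H(x^+)\le Q$, (16) becomes
$$V_1(x^+)\le3\gamma V_1(\bar x)+2\gamma\theta_L .$$
Iterate this $k$ times. The additive terms total at most $\theta_L\le\epsilon$, and the failure probability is at most $k2^{-L}\le K2^{-L}\le\epsilon$. The size of the subsets is given by (8). ∎

## VI. The Arithmetic Cost

We use two published results, stated with current bounds on matrix multiplication.

*Leverage scores* [24], [25]: Let $U$ have $n$ nonzero rows $u_i$, $J$ columns, and full column rank. With probability at least $1-\zeta$, one can compute upper estimates of all the numbers $u_i^T(U^TU)^{-1}u_i$, correct within a factor two, in $(\mathrm{nnz}(U)+J^{2.38})(\log(2n/\zeta))^{O(1)}$ operations.

*Block-constrained programs* [14]: Let $\mathcal K$ be a product of compact convex sets of bounded dimension, each given with a self-concordant barrier of bounded parameter and the minimizer of that barrier. Suppose that $\mathcal K$ has total dimension $n$ and lies in the ball of radius $\varrho$. Let $G$ have full row rank, and consider a feasible problem of minimizing $\langle q,u\rangle$ over $u\in\mathcal K$ with $Gu=b$. For $0<\delta<1$, a randomized algorithm finds $u\in\mathcal K$ with objective at most $\delta\varrho\|q\|_2$ above the minimum, and with
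$$\|Gu-b\|_1\le3\delta\Big(\varrho\sum|G_{i,j}|+\|b\|_1\Big).$$
It succeeds with constant probability in $n^{2.38}(\log(2n/\delta))^{O(1)}$ operations.

*Proof of Theorem 3:* Add $\epsilon\|x\|^2/2$ to $R$. This changes $F$ by at most $\epsilon/2$ and makes $\Phi$ strongly convex with modulus $\epsilon$. Run the method of Theorem 1 from $x^0_j=1/J$.

At any $x\in\mathcal C$ with entries at least $1/K$, direct differentiation gives $|\partial_jD(\hat x,x)|\le K^2$. It also gives $|\partial_jf|\le1+K$ in the EMML case, and $|\partial_jf|\le\log(KI/y_{\min})$ in the SMART case. In particular $V_1(x^0)\le B^{O(1)}$. So we may take $k=O(\log B)$, $K=B^{O(1)}$, and $L=O(\log B)$. The function $V_{1/5}$ is then $B^{O(1)}$-Lipschitz on the convex set just described, which contains all iterates.

For Step 1, compute the levels one after another. At level $l$, estimate the leverage scores of the matrix whose rows are $\sqrt{c_im(T_{l,i})}\,a_i$ and $\sqrt{\theta_L}$ times the coordinate vectors. Leverage scores sum to $J$, so this yields numbers $d_{l,i}$ satisfying (6). There are $kL$ such computations. By (8) and Markov's inequality, all subsets have size $J(\log B)^{O(1)}$ with probability at least $0.99$.

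For Step 2, use the planar sets
$$\{0\le z_j\le1,\ z_j^2\le t_j\le2\},\qquad\{-\eta\le s_i\le K,\ \psi(s_i)\le t_i'\le3K^2\}\quad(i\in S).$$
These have the standard barriers for quadratic, logarithmic, and entropy epigraphs [26]. Only two different sets occur, so the barrier minimizers are found once, by Newton's method. Impose $s_i=\eta(\langle a_i,z\rangle-1)$ and $\sum_jz_j=1$, with a slack variable in $[0,1]$ if $\mathcal C=\Delta$. The objective (2) is linear in these variables. By (8) and the bounds above, all coefficients are at most $B^{O(1)}$.

The solver therefore returns a point that violates the equations by at most $B^{O(1)}\delta$. Rescale its $z$ part to a point $z'\in\mathcal C$. Since $\Phi$ and $\psi$ are $B^{O(1)}$-Lipschitz on the ranges involved,
$$\Phi(z')\le\min\Phi+B^{O(1)}\delta.$$
The probability of success can be amplified by repeating the solver and keeping the best $z'$. By strong convexity, $z'$ is within $B^{O(1)}\sqrt\delta$ of the exact minimizer. For a suitable $\delta=B^{-O(1)}$, using $z'$ in Step 3 thus adds at most $\epsilon/25$ to (14).

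Consider the process in which any failed subroutine call is replaced by an exact answer. Its final expected error, for the modified objective, is at most $3\epsilon$. So its error is at most $12\epsilon$ with probability at least $3/4$. With failure probabilities $B^{-O(1)}$ per call, the actual process agrees with it with probability at least $0.99$. Stop if a subset exceeds the size bound, and rescale $\epsilon$ by a constant. ∎
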